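\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\begin{document}

\title{A short proof of the overfitting bound for MLP regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Rynkiewicz (2012) states that a penalized mean square error (MSE) finds the true number of hidden units of a multilayer perceptron (MLP), provided that the penalty tends to zero, its increments dominate $1/n$, and a class of generalized derivative functions is Donsker. We give a short proof of this theorem. The setting is that of i.i.d.\ data, finitely many candidate architectures with one hidden layer, compact parameter sets, a bounded continuous transfer function, and a conditionally centered noise with bounded conditional variance. An elementary identity leads to a single inequality, which excludes both the networks that are too large and those that are too small. No likelihood ratio inequality and no random denominator are needed. We also avoid a step of the original proof that fails in general, the centering of the generalized derivatives. The variance condition is automatic in the original setting when the noise is independent of the input, and an example shows that it cannot be dropped otherwise.
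\end{abstract}

\section{Introduction}
An MLP with redundant hidden units is not identifiable, so its overfitting is not described by the usual $\chi^2$ asymptotics. Fukumizu \cite{Fukumizu} shows that the likelihood ratio can diverge when the weights are unbounded. Gassiat \cite{Gassiat} and Liu and Shao \cite{LiuShao} control likelihood ratios without identifiability through Donsker classes of normalized scores, and Rynkiewicz \cite{R06} applies their method to MLP with bounded weights and Gaussian noise. In \cite{R12}, he removes the Gaussian assumption and states the consistency theorem that is our subject.

The proof in \cite{R12} has four parts. Gassiat's inequality is adapted to bound the overfitting by a random ratio. The Donsker property is applied to the numerator. The denominator is handled by a uniform law of large numbers and a lower bound on its limit. A second uniform law deals with networks that are too small. The second and third parts take the generalized derivatives to be centered, which is true of likelihood scores but not, in general, of these functions (see section 4). Later, Rynkiewicz \cite{R16} obtains a ratio bound more directly, by completing a square. This is the simplest related argument that we know, but it still has a random denominator, and it assumes the Donsker property for a different class. Mendes \cite{Mendes} treats dependent data and a growing number of models, under another hypothesis, a linear representation of the regression functions.

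In this paper, we keep the Donsker assumption of \cite{R12} and do without the ratio. We split the loss into a generalized derivative and a non-negative remainder. Such a splitting is classical for likelihoods \cite{Gassiat,LiuShao}, and we borrow from \cite{R16} the normalization by the distance between regression functions and the completion of the square. The simplification comes from splitting only the \emph{fluctuation} of the MSE around its mean. The mean is known exactly and provides a deterministic quadratic term. This term replaces the denominator, and it also excludes the small networks.

Section 2 describes the model, section 3 proves the inequality and section 4 deduces the theorem. Section 5, which is not needed for the proof, shows why a condition on the noise is required. The general facts that we use about Donsker classes are stated in the appendix.

\section{The model}
For $x\in\mathbb R^p$, an MLP with $k$ hidden units computes
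\[
f_\theta(x)=\beta+\sum_{i=1}^k a_i\phi\left(w_i^Tx+b_i\right),
\]
where $\phi$ is bounded and continuous. The vector $\theta$ of all the weights belongs to a compact set $\Theta_k\subset\mathbb R^{k(p+2)+1}$. We fix $K$ and put $\Theta=\cup_{k=1}^K\Theta_k$. The data are $n$ independent copies of a pair $(X,Y)$ with law $P$ such that, for some $\theta^0\in\Theta$ and $\sigma<\infty$,
\begin{equation}\label{model}
Y=f_{\theta^0}(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]\leq\sigma^2.
\end{equation}
We write $Pg$ for the expectation of $g(X,Y)$, $\Vert g\Vert_2$ for its $L_2$ norm, $\mathbb P_ng$ for its empirical mean, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Let
\[
h_\theta=f_\theta-f_{\theta^0},\qquad \delta_\theta=\Vert h_\theta\Vert_2,\qquad B=\sup_{\theta,x}|h_\theta(x)|<\infty.
\]
The true number of hidden units $k^0$ is the least $k$ such that $\delta_\theta=0$ for some $\theta\in\Theta_k$. By dominated convergence $\delta_\theta$ is continuous in $\theta$, so
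\begin{equation}\label{sep}
\Delta_k:=\min_{\theta\in\Theta_k}\delta_\theta>0\quad\mbox{for }k<k^0.
\end{equation}

The continuity of $\phi$ and the conditions on the noise are left implicit in \cite{R12}. We use continuity only for (\ref{sep}), for the existence of minima and to discard null sets, all of which are taken for granted there. The noise is discussed in sections 4 and 5.

\subsection{The mean square error}
The MSE is $E_n(\theta)=\frac1n\sum_{i=1}^n(Y_i-f_\theta(X_i))^2$. The gain of $\theta$ over $\theta^0$ on one observation is
\[
\ell_\theta=\varepsilon^2-(\varepsilon-h_\theta)^2=h_\theta(2\varepsilon-h_\theta).
\]
With $L=2\sigma+B$, conditioning on $X$ in the last two relations, we get
\begin{equation}\label{moments}
E_n(\theta^0)-E_n(\theta)=\mathbb P_n\ell_\theta,\qquad P\ell_\theta=-\delta_\theta^2,\qquad \Vert\ell_\theta\Vert_2\leq L\delta_\theta.
\end{equation}

\section{A bound for the MSE}
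For $\lambda>0$, the generalized derivative functions of \cite{R12} are
\[
d^\lambda_\theta=\frac{e^{\lambda\ell_\theta}-1}{\Vert e^{\lambda\ell_\theta}-1\Vert_2}.
\]
By (\ref{moments}), the denominator vanishes exactly when $\delta_\theta=0$. We therefore set $\mathcal D_\lambda=\{d_\theta^\lambda:\theta\in\Theta,\ \delta_\theta>0\}$. When we assume that this class is Donsker, it is understood that the denominators are finite. Let
\[
Z_n=\sup_{d\in\mathcal D_\lambda}|\mathbb G_nd|.
\]

\noindent\textbf{\emph{Inequality}}:\\
{\it In the model of section 2, suppose that $\mathcal D_\lambda$ is Donsker for some $\lambda>0$. There is a constant $C$ such that, with probability tending to one,}
\begin{equation}\label{ineq}
n\left(E_n(\theta^0)-E_n(\theta)\right)\leq CZ_n^2-\frac n4\delta_\theta^2\qquad\mbox{\it for all }\theta\in\Theta.
\end{equation}

\noindent\textbf{\emph{Proof}}:\\
If $\delta_\theta=0$, then $h_\theta$ vanishes on the support of $X$ and there is nothing to prove. For $\delta_\theta>0$, put
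\[
c_\theta=\frac{\Vert e^{\lambda\ell_\theta}-1\Vert_2}{\delta_\theta},\qquad
g_\theta=\frac{e^{\lambda\ell_\theta}-1-\lambda\ell_\theta}{\delta_\theta^2}\geq0.
\]
Then $\lambda\ell_\theta=\delta_\theta c_\theta d^\lambda_\theta-\delta_\theta^2g_\theta$. Applying $\mathbb P_n-P$ and using $P\ell_\theta=-\delta_\theta^2$, we obtain the identity
\begin{equation}\label{identity}
\lambda\,\mathbb P_n\ell_\theta=\frac{\delta_\theta c_\theta}{\sqrt n}\,\mathbb G_nd^\lambda_\theta-\delta_\theta^2\bigl(\lambda-(P-\mathbb P_n)g_\theta\bigr).
\end{equation}
We check below that
\begin{itemize}
\item[(a)] $c:=\sup_\theta c_\theta$ is finite;
\item[(b)] $\sup_\theta(P-\mathbb P_n)g_\theta\leq\lambda/2$ with probability tending to one.
\end{itemize}
On the event in (b), the identity and $xy\leq x^2+y^2/4$ give
\[
n\,\mathbb P_n\ell_\theta\leq\frac{cZ_n}{\lambda}\sqrt n\,\delta_\theta-\frac n2\delta_\theta^2\leq\frac{c^2}{\lambda^2}Z_n^2-\frac n4\delta_\theta^2,
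\]
which is (\ref{ineq}). Both checks use the fact that $\mathcal D_\lambda$ is totally bounded in $L_2$, so that (appendix, {\bf D1})
\begin{equation}\label{ui}
\sup_\theta\Vert d_\theta^\lambda\mathbf 1_A\Vert_2\longrightarrow0\quad\mbox{as }P(A)\to0.
\end{equation}

(a) Choose $m$ with $\Vert d^\lambda_\theta\mathbf 1_{|\varepsilon|>m}\Vert_2\leq1/2$ for all $\theta$. Since $\ell_\theta\leq\varepsilon^2$, the mean value theorem gives
\[
\tfrac12\Vert e^{\lambda\ell_\theta}-1\Vert_2\leq\Vert(e^{\lambda\ell_\theta}-1)\mathbf 1_{|\varepsilon|\leq m}\Vert_2\leq\lambda e^{\lambda m^2}\Vert\ell_\theta\Vert_2\leq\lambda e^{\lambda m^2}L\delta_\theta.
\]

(b) For every real $t$ we have $e^t-1-t\leq t(e^t-1)$. Hence $g_\theta\leq\lambda c_\theta d_\theta^\lambda\ell_\theta/\delta_\theta$, and the Cauchy--Schwarz inequality gives, for every event $A$,
\[
P(g_\theta\mathbf 1_A)\leq\lambda cL\,\Vert d_\theta^\lambda\mathbf 1_A\Vert_2.
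\]
So the $g_\theta$ have bounded means and, by (\ref{ui}), are uniformly integrable. Choose $M$ with $P(g_\theta\mathbf 1_{g_\theta>M})\leq\lambda/4$ for all $\theta$. Then
\begin{equation}\label{trunc}
(P-\mathbb P_n)g_\theta\leq\frac\lambda4+(P-\mathbb P_n)\min(g_\theta,M).
\end{equation}
Now $g_\theta=\Psi(\delta_\theta,c_\theta d_\theta^\lambda)$, where $\Psi(s,v)=(sv-\log(1+sv))/s^2$. With the values $v^2/2$ for $s=0$ and $+\infty$ for $sv\leq-1$, the map $\Psi:\mathbb R^2\to[0,+\infty]$ is continuous. Thus $\min(g_\theta,M)$ is a fixed bounded continuous function of $d_\theta^\lambda$ and of the bounded constants $c_\theta$ and $\delta_\theta$. Such functions obey a uniform law of large numbers (appendix, {\bf D2}), so the last term of (\ref{trunc}) tends to $0$ in probability, uniformly in $\theta$. $\blacksquare$

\medskip
By the Donsker property, $Z_n^2$ converges in law to the supremum of the square of a bounded Gaussian process. In particular $Z_n=O_P(1)$, and the overfitting $\sup_\theta n(E_n(\theta^0)-E_n(\theta))$ is bounded in probability.

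Note that (a) and (b) are immediate when $\lambda$ is small and $\varepsilon$ is independent of $X$ with an exponential moment. Indeed, put $W=2|\varepsilon|+B$ and suppose that $\lambda\,\mathbb E[W^2e^{2\lambda BW}]\leq1$. Since $|\ell_\theta|\leq W|h_\theta|$, Taylor's formula gives $c_\theta^2\leq\lambda$ and $Pg_\theta\leq\lambda/2$. As $\mathbb P_ng_\theta\geq0$, the identity (\ref{identity}) then yields (\ref{ineq}) almost surely for every $n$, with $C=1/\lambda$.

\section{Selection of the number of hidden units}
Let $\hat k$ be a minimizer over $\{1,\dots,K\}$ of
\[
T_n(k)=\min_{\theta\in\Theta_k}E_n(\theta)+a_n(k).
\]
The assumptions of \cite{R12} are the following.
\begin{description}
\item[(A1)] The penalty $a_n(k)$ increases with $k$. As $n\to\infty$, $a_n(k)\to0$ for each $k$, and $n(a_n(k_1)-a_n(k_2))\to\infty$ whenever $k_1>k_2$.
\item[(A2)] The class $\mathcal D_\lambda$ is Donsker for some $\lambda>0$.
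\end{description}

\noindent\textbf{\emph{Theorem}}:\\
{\it In the model of section 2, {\bf (A1)} and {\bf (A2)} imply $P(\hat k=k^0)\to1$.}

\medskip
\noindent\textbf{\emph{Proof}}:\\
Almost surely $T_n(k^0)\leq E_n(\theta^0)+a_n(k^0)$. By (\ref{ineq}), with probability tending to one, we have for all $k$
\[
T_n(k)-T_n(k^0)\geq\frac{\Delta_k^2}4-\frac{CZ_n^2}n+a_n(k)-a_n(k^0).
\]
Recall that $Z_n=O_P(1)$. For $k<k^0$, the right-hand side tends in probability to $\Delta_k^2/4>0$. For $k>k^0$, its product with $n$ tends in probability to $+\infty$. There are finitely many $k$, so $k^0$ is the only minimizer of $T_n$ with probability tending to one. $\blacksquare$

\medskip
The theorem covers every centered noise independent of $X$ that is allowed in \cite{R12}. There $\theta^0$ is an interior point, so moving $\beta$ shows that the constants $h_\theta=\pm t$ occur for some $t>0$. The finiteness of $\Vert e^{\lambda\ell_\theta}-1\Vert_2$ for these two parameters gives $\mathbb Ee^{4\lambda t|\varepsilon|}<\infty$, and the variance bound in (\ref{model}) follows.

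The same constants show that $d_\theta^\lambda$ need not be centered. If $h_\theta=t\neq0$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$, then
\[
Pe^{\lambda\ell_\theta}=\exp\left(\lambda t^2(2\lambda\sigma^2-1)\right).
\]
For $\lambda>1/(2\sigma^2)$, the sum $\sum_id_\theta^\lambda(X_i,Y_i)$ is therefore positive and of order $n$, whereas the proof in \cite{R12} takes it to be $O_P(\sqrt n)$. The mean of $d_\theta^\lambda$ plays no role in (\ref{identity}), which is why every $\lambda>0$ is allowed here.

\section{A little example}
We show that, when the noise depends on $X$, the theorem becomes false if the bound on $\mathbb E[\varepsilon^2\mid X]$ is removed. This happens even if $\theta^0$ is an interior point and $\varepsilon$ has all its exponential moments.

\subsection{The data and the networks}
For $j\geq1$, put $t_j=2^{-j}$, $q_j=2^{-16^j}$ and $s_j=(q_jt_j^3)^{1/2}$. Let $X=j$ with probability $q_j$, and $X=0$ with the remaining probability, which exceeds $1/2$. Let $Y=\varepsilon$, where:
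\begin{itemize}
\item given $X=0$, $\varepsilon=\pm1$ with equal probabilities;
\item given $X=j\geq1$, $\varepsilon=t_j-t_j^{-3}$ with probability $t_j^4$, and $\varepsilon=t_j$ otherwise.
\end{itemize}
Then $\mathbb E[\varepsilon\mid X]=0$. All exponential moments are finite because $|\varepsilon|\leq8^X$.

Take $\phi:\mathbb R\to[0,1]$ continuous and zero on $(-\infty,0]$, with $\phi(i+2^{-j-1})=\mathbf 1_{i=j}$ for all integers $i,j\geq0$. A narrow bump at each point $i+2^{-i-1}$ achieves this. Let $K=2$, and start from the boxes $\Theta_1$ and $\Theta_2$ given by $|\beta|,|a_i|\leq1$ and $w_i,b_i\in[-2,-1]$. On these boxes $f_\theta(X)=\beta$, so $k^0=1$. Add to $\Theta_2$ the parameters of the networks
\[
f_j(X)=s_j\phi(X+\tfrac12)+t_j\phi(X+2^{-j-1})=s_j\mathbf 1_{X=0}+t_j\mathbf 1_{X=j},\qquad j\geq1,
\]
and their limit, which realizes the zero function. The set $\Theta_2$ remains compact.

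\subsection{Assumption (A2) holds}
Take $\lambda=1$. The functions $(e^{2\varepsilon\beta-\beta^2}-1)/\beta$, extended by $2\varepsilon$ at $\beta=0$, are Lipschitz in $\beta\in[-1,1]$ with a square integrable Lipschitz constant. Their norms are continuous and do not vanish. So the generalized derivatives of the constant networks belong, up to sign, to a Lipschitz parametric class, which is Donsker \cite[Example 19.7]{Vaart}.

Let $\ell_j$ and $d_j$ be the gain and the generalized derivative of $f_j$. We have
\[
\Vert(e^{\ell_j}-1)\mathbf 1_{X=0}\Vert_2^2\geq s_j^2/4,\qquad
\Vert(e^{\ell_j}-1)\mathbf 1_{X=j}\Vert_2^2\leq q_j\bigl((e^{t_j^2}-1)^2+t_j^4\bigr).
\]
Hence $\Vert d_j\mathbf 1_{X=j}\Vert_2^2=O(t_j)$ is summable, and the sequence $(d_j\mathbf 1_{X=j})$ is Donsker \cite[Theorem 2.13.1]{VW96}. The functions $d_j\mathbf 1_{X=0}$ form a bounded subset of a two-dimensional space. Sums and finite unions of Donsker classes with bounded means are Donsker \cite[section 2.10]{VW96}, so {\bf (A2)} holds.

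\subsection{The selection is not consistent}
Consider the sample sizes $n_j=s_j^{-2}$. The number of observations with $X=j$ is binomial with mean $t_j^{-3}$, and the expected number of these with $\varepsilon\neq t_j$ is $t_j\to0$. With probability tending to one, these observations therefore contribute at least $\frac12t_j^{-3}t_j^2=2^{j-1}$ to $n_j\mathbb P_{n_j}\ell_j$. The observations with $X=0$ contribute $O_P(1)$, since $n_js_j^2=1$, and the others contribute nothing. The total gain of the best constant is at most $n_j(\mathbb P_{n_j}\varepsilon)^2=O_P(1)$.

The penalty $a_n(k)=k\log\log n/n$ satisfies {\bf (A1)}, but $\log\log n_j=O(j)$. Thus $P(\hat k=2)\to1$ along $(n_j)$, although $k^0=1$.

\section{Conclusion}
In the model of section 2 and under {\bf (A2)}, the identity (\ref{identity}) bounds the gain of every network by a tight random variable minus $n\delta_\theta^2/4$. A penalty satisfying {\bf (A1)} dominates the first term and is dominated by the second when the network is too small, so it selects the true architecture. As in the theorem of \cite{R12}, the Donsker property is a hypothesis. Its verification for a given transfer function and input law is a separate question, which we have not addressed.

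\section*{Appendix}
A class $\mathcal F\subset L_2(P)$ is \emph{Donsker} if $\mathbb G_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight Gaussian process. It is \emph{Glivenko--Cantelli} if $\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|\to0$ almost surely. As usual, statements about suprema are understood in outer probability. Let $\mathcal F$ be a Donsker class of functions with norm one. Section 3 uses two standard properties.

\begin{description}
\item[(D1)] {\it $\sup_{f\in\mathcal F}\Vert f\mathbf 1_A\Vert_2\to0$ as $P(A)\to0$.}

A Donsker class is totally bounded for the seminorm $\Vert f-Pf\Vert_2$ \cite[section 2.1.2]{VW96}. Since $|Pf|\leq1$, the class $\mathcal F$ is totally bounded in $L_2$. If $f_1,\dots,f_N$ is an $\eta$-net, the supremum is at most $\eta+\max_i\Vert f_i\mathbf 1_A\Vert_2$, and this maximum tends to $0$ with $P(A)$.

\item[(D2)] {\it If $\Phi:\mathbb R^3\to\mathbb R$ is bounded and continuous and $R<\infty$, the class $\{\Phi(f,s,t):f\in\mathcal F,\ s,t\in[0,R]\}$ is Glivenko--Cantelli.}

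Donsker classes are Glivenko--Cantelli \cite[section 2.1]{VW96}, and so is a bounded set of constants. The claim is then a case of the preservation theorem of \cite[Theorem 3]{VW00}: if $\mathcal F_1,\dots,\mathcal F_r$ are Glivenko--Cantelli classes with bounded means and $\Phi:\mathbb R^r\to\mathbb R$ is continuous, then $\{\Phi(f_1,\dots,f_r):f_i\in\mathcal F_i\}$ is Glivenko--Cantelli whenever it has an integrable envelope.
\end{description}

\end{document}
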